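# A Short Proof of the Pinsker Bound for Nonparametric Regression in $\mathbf L_2$

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the theorem of Belitser and Levit on the exact asymptotics of the minimax risk over ellipsoids in Gaussian regression with equidistant design. The lower bound rests on the fact that, under a Gaussian prior, the error of any estimator fluctuates little given the data. The prior therefore need not concentrate on the ellipsoid, and Markov's inequality supplies all the mass required. One argument covers every ellipsoid and every sample size, without the two regularity conditions of the original lower bound.

AMS *subject classification:* 62G05, 62G20, 62C20.

*Key words:* ellipsoid, minimax risk, Pinsker bound, Gaussian prior, aliasing.

## 1 Introduction

Pinsker (1980) proved that linear estimators attain the minimax risk over an ellipsoid in the white noise model, up to a factor tending to one. Nussbaum (1985) and Golubev and Nussbaum (1990) obtained regression versions for Sobolev classes. Belitser and Levit (1996) treated equidistant regression over general trigonometric ellipsoids. Their Theorems 1 and 2, which combine into their Corollary 1, are the subject of this note.

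The difficult half is the lower bound. The usual proof takes a Gaussian prior, shows that nearly all its mass lies in the ellipsoid, and bounds the contribution of the complement to the Bayes risk. See Tsybakov (2009, Chapter 3) for Sobolev classes and Allard (2025) for a quantitative version.

The least favourable Gaussian prior does not concentrate for every ellipsoid, so proofs of general results distinguish cases. Pinsker's argument, as presented by Johnstone (2019, Chapter 5), sorts the coordinates into three groups and handles two of them through the bounded normal mean problem. Belitser and Levit (1996) apply the van Trees inequality to two different priors under two alternative conditions. One of these priors also requires an approximation of the normal density and Hoeffding's inequality.

We use concentration of the *loss* in place of concentration of the prior. Given the data, the error of an arbitrary estimator is a Gaussian vector, and its length is almost nonrandom. Conditioning on an event whose probability is not too small cannot shorten it much (Lemma 1). Thus a single Gaussian prior, the variance of a squared normal variable and Markov's inequality suffice. No information inequality, tail bound, truncation, saddle point lemma or division into regimes is needed.

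The shrinkage weights and the use of a slightly contracted Gaussian prior are Pinsker's. The closest earlier idea known to us is that of Tsybakov (1997), who described the degenerate asymptotics of the loss in this problem in order to treat nonquadratic loss functions. The variance bound inside Lemma 1 is, up to its constant, a familiar consequence of the Gaussian Poincaré inequality; we verify it directly. Gaussian posterior covariances are used for lower bounds with nonorthogonal designs by, among others, Juditsky and Nemirovski (2018). What appears to be new is the use of the variance bound to dispense with concentration of the prior. Our upper bound is the aliasing argument of Belitser and Levit, rearranged so that one estimate covers both of their conditions.

## 2 The model and main results

The observations are

$$Y_i=f(i/n)+\sigma\xi_i,\qquad i=1,\dots,n, \tag{2.1}$$

where the $\xi_i$ are independent standard normal variables and $\sigma>0$. Put $\varepsilon^2=\sigma^2/n$. Let $\theta_k$ be the coefficients of $f\in\mathbf L_2[0,1]$ in the basis

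$$\phi_1=1,\qquad \phi_{2u}(x)=\sqrt2\sin(2\pi ux),\qquad \phi_{2u+1}(x)=\sqrt2\cos(2\pi ux),\qquad u\ge1.$$

A function with $\sum|\theta_k|<\infty$ is identified with its continuous version. The proofs use point values of such functions only.

Fix $Q>0$ and numbers $a_k\ge0$ tending to infinity, not necessarily monotonically. The ellipsoid and its minimax risk are

$$\Theta=\Big\{f:\ \sum_k a_k^2\theta_k^2\le Q\Big\},\qquad r_n=\inf_{\hat f}\sup_{f\in\Theta}\mathbf E_f\|\hat f-f\|^2,$$

with the infimum over all estimators.

Define $c_n>0$ and the weights $\lambda_k$ by

$$\varepsilon^2\sum_k a_k\lambda_k=c_nQ,\qquad \lambda_k=(1-c_na_k)_+, \tag{2.2}$$

and put

$$S_n=\sum_k\lambda_k,\qquad d_n=\varepsilon^2S_n. \tag{2.3}$$

As a function of $c>0$, the finite sum $\sum a_k(1-ca_k)_+$ is continuous, nonincreasing and positive near zero. Hence (2.2) has exactly one solution, and $c_n\to0$ as $n\to\infty$. Every $\lambda_k$ then tends to one, so

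$$S_n\to\infty,\qquad\text{that is,}\qquad n^{-1}=o(d_n). \tag{2.4}$$

**Theorem 1.** *For every such ellipsoid and every $n$,*

$$\sqrt{r_n}\ \ge\ \sqrt{d_n}\,\big(1-4S_n^{-1/4}\big).$$

*In particular, $r_n\ge d_n(1+o(1))$.*

**Remark 1.** Let $\mathcal I=\{k:c_na_k\le1\}$ and $N=\operatorname{card}\mathcal I$. Belitser and Levit obtain the asymptotic assertion under either of the conditions

$$\mathcal F_1:\ \exp\Big\{-\frac{\gamma c_n^2}{\varepsilon^4\sum_k a_k^2\lambda_k^2}\Big\}=o(c_n)\ \text{ for all }\gamma>0,\qquad\quad \mathcal F_2:\ c_n\sum_{k\in\mathcal I}a_k=o(N).$$

Neither is assumed here.

The upper bound concerns their estimator

$$\hat f_n^M=\sum_{k=1}^n\lambda_kZ_k\phi_k,\qquad Z_k=\frac1n\sum_{i=1}^n\phi_k(i/n)Y_i. \tag{2.5}$$

Let $m$ be the largest odd integer not exceeding $n$. With $0^{-2}=\infty$, put

$$b_n=\sup_{j>m}\ \sum_{l=0}^\infty a_{j+2ln}^{-2}.$$

**Theorem 2.** *For every $n$,*

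$$\sup_{f\in\Theta}\big(\mathbf E_f\|\hat f_n^M-f\|^2\big)^{1/2}\le\sqrt{d_n}+\sqrt{3Qb_n}.$$

*Moreover, $b_n=o(d_n)$ under either of the conditions*

$$\mathcal F_3:\ \max_{1\le k\le n}\sum_{l=1}^\infty a_{k+ln}^{-2}=o(n^{-1}),\qquad\quad \mathcal F_4:\ \sum_{k=n}^\infty a_k^{-2}=o(d_n).$$

Together the two theorems give the main result.

**Corollary 1.** *If $b_n=o(d_n)$, and in particular if $\mathcal F_3$ or $\mathcal F_4$ holds, then*

$$r_n=d_n(1+o(1))\qquad\text{and}\qquad \sup_{f\in\Theta}\mathbf E_f\|\hat f_n^M-f\|^2=r_n(1+o(1)).$$

**Remark 2.** Theorem 2 uses only that the $\xi_i$ are centred, uncorrelated and of unit variance. So Corollary 1 persists when the risk is also maximized over all such noise distributions, as in Corollary 2 of Belitser and Levit. Our lower bound does use normality. It does not give the variant for a fixed non-Gaussian density mentioned in their Remark 4.

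## 3 Examples

Belitser and Levit treat the first two examples with different priors. The third lies outside their hypotheses.

**Example 1.** Let $a_1=0$ and $a_{2k}=a_{2k+1}=k^\alpha$ with $\alpha>1/2$. Then $b_n=O(n^{-2\alpha})=o(d_n)$. With $H=c_n^{-1/\alpha}$, comparison of the sums in (2.2) and (2.3) with integrals gives

$$\frac{2\alpha\,\varepsilon^2H^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}\to Q,\qquad S_n\sim\frac{2\alpha H}{\alpha+1}.$$

Therefore

$$r_n\sim\big((2\alpha+1)Q\big)^{\frac1{2\alpha+1}}\Big(\frac{2\alpha\sigma^2}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Example 2.** Let $a_1=0$ and $a_{2k}=a_{2k+1}=e^{\beta k}$ with $\beta>0$. For large $n$ the sum $\sum c_na_k\lambda_k$ stays between two positive constants, so $c_n^2\asymp n^{-1}$ by (2.2). Thus $S_n=\beta^{-1}\log n+O(1)$. Since $b_n$ is exponentially small, $r_n\sim\sigma^2(\beta n)^{-1}\log n$.

**Example 3.** Let $a_k=\exp(2^j)$ for $2^j\le k<2^{j+1}$, $j\ge0$. Since $a_k\ge e^{k/2}$, Corollary 1 applies. Both conditions of Remark 1 fail.

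Indeed, $N\le2\log(1/c_n)$ for large $n$. By (2.2) and the Cauchy–Schwarz inequality, the left side of $\mathcal F_1$ is at least $\exp(-\gamma N/Q^2)$. For $\gamma=Q^2/2$ this is at least $c_n$.

Next, write (2.2) as $n=\sigma^2Q^{-1}\sum a_k(c_n^{-1}-a_k)_+$. For large $j$ the right side increases by more than one as $c_n^{-1}$ runs from $\exp(2^j)$ to $2\exp(2^j)$. So some integer $n$ has $c_n^{-1}$ in this interval, and for that $n$ we have $c_n\sum_{\mathcal I}a_k\ge2^{j-1}\ge N/4$.

## 4 Proofs

Write $|\cdot|$ for the Euclidean norm. Inequalities between symmetric matrices are in the sense of quadratic forms. Define vectors in $\mathbf R^n$ by

$$x_k=n^{-1/2}\big(\phi_k(i/n)\big)_{i=1}^n,\qquad e=n^{-1/2}\big((-1)^i\big)_{i=1}^n.$$

When $\sum|\theta_k|<\infty$, the model (2.1) reads

$$n^{-1/2}Y=\sum_k\theta_kx_k+\varepsilon\xi. \tag{4.1}$$

We first record the standard aliasing relations, including the exceptional frequencies at which a sine vanishes on the grid.

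**Proposition 1.**

(i) *The vectors $x_1,\dots,x_m$ are orthonormal, and $x_n=0$ if $n$ is even.*

(ii) *Every $x_j$ with $|x_j|>1$ is a multiple of $x_1$ or of $e$.*

(iii) *The sets $J_k=\{j>m:x_k^Tx_j\ne0\}$, $1\le k\le m$, are disjoint, and*

$$\sum_{j\in J_k}(x_k^Tx_j)^2a_j^{-2}\le2b_n.$$

*Proof.* The vectors $x_1,\dots,x_m$, together with $e$ if $n$ is even, form the real discrete Fourier basis of $\mathbf R^n$, which is orthonormal. For $u\ge1$ let $w$ be the distance from $u$ to the nearest multiple of $n$. By periodicity and parity,

$$(x_{2u},x_{2u+1})=\begin{cases}(0,\ \sqrt2\,x_1),& w=0,\\ (\pm x_{2w},\ x_{2w+1}),&0<w<n/2,\\ (0,\ \sqrt2\,e),& w=n/2.\end{cases}$$

This proves (i), (ii) and disjointness. It also shows that $J_1$ lies in one residue class modulo $2n$, with squared inner products $2$, and that any other $J_k$ lies in two classes, with squared inner products $1$. This gives (iii). □

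The following lemma is the key step. The event in it may depend on the unknown parameter.

**Lemma 1.** *Let $\theta$ be a finite-dimensional random vector whose conditional law given $Y$ is normal with a nonrandom covariance matrix $\Sigma$, where $0<\Sigma\le vI$. Then for every estimator $\hat\theta=\hat\theta(Y)$ and every event $A$ of positive probability,*

$$\big(\mathbf E[\,|\hat\theta-\theta|^2\mid A\,]\big)^{1/2}\ \ge\ \sqrt{\operatorname{tr}\Sigma}-2\sqrt{v/\mathbf P(A)}.$$

*Proof.* Put $L=|\hat\theta-\theta|$ and $M=(\mathbf E[L^2\mid Y])^{1/2}$. Given $Y$, the coordinates of $\hat\theta-\theta$ in an eigenbasis of $\Sigma$ are independent normal variables with some means $h_k$ and variances $s_k\le v$. Hence

$$M^2=\sum(s_k+h_k^2)\ge\operatorname{tr}\Sigma,\qquad \operatorname{Var}(L^2\mid Y)=\sum(2s_k^2+4s_kh_k^2)\le4vM^2.$$

Since $|L-M|\le|L^2-M^2|/M$, it follows that $\mathbf E(L-M)^2\le4v$, and so

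$$\mathbf E[(L-M)^2\mid A]\le4v/\mathbf P(A).$$

Now apply Minkowski's inequality under $\mathbf P(\,\cdot\mid A)$ to $\sqrt{\operatorname{tr}\Sigma}\le L+|L-M|$. □

**Proof of Theorem 1.** The claim is trivial if $S_n\le16$, so assume $\delta=2S_n^{-1/4}<1$.

*The prior.* On the finite set $K=\{k:\lambda_k>0\}$ put

$$\mu_k=(1-\delta)\lambda_k,\qquad t_k=\frac{\varepsilon^2\mu_k}{1-\mu_k},\qquad T=\operatorname{diag}(t_k).$$

Let $f=\sum_{k\in K}\theta_k\phi_k$, with $\theta\sim N(0,T)$ independent of $\xi$. Since $1-\mu_k\ge\delta$, we have $T\le vI$ for $v=\varepsilon^2/\delta$. Since also $1-\mu_k\ge1-\lambda_k=c_na_k$, equation (2.2) gives

$$\mathbf E\sum_{k\in K}a_k^2\theta_k^2=\sum_{k\in K}a_k^2t_k\le\frac{\varepsilon^2}{c_n}\sum_{k\in K}a_k\mu_k=(1-\delta)Q.$$

By Markov's inequality the event $A=\{f\in\Theta\}$ has probability at least $\delta$.

*The posterior.* Let $X$ have columns $x_k$, $k\in K$. By (4.1), the law of $\theta$ given $Y$ is normal with covariance

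$$\Sigma=(T^{-1}+\varepsilon^{-2}X^TX)^{-1}\le T\le vI.$$

To allow for columns longer than one, let $\Pi$ be the orthogonal projection onto $\{x_1,e\}^\perp$, and put

$$\Sigma'=(T^{-1}+\varepsilon^{-2}X^T\Pi X)^{-1}\le vI.$$

Proposition 1(ii) gives $|\Pi x_k|\le1$. Every positive definite matrix $B$ satisfies $(B^{-1})_{kk}\ge1/B_{kk}$, by the Cauchy–Schwarz inequality. Hence

$$\Sigma'_{kk}\ge(t_k^{-1}+\varepsilon^{-2})^{-1}=\varepsilon^2\mu_k.$$

The symmetric matrix $\Sigma'-\Sigma=\varepsilon^{-2}\Sigma'X^T(I-\Pi)X\Sigma$ has rank at most two and is bounded above by $\Sigma'\le vI$. Its trace is thus at most $2v$, and

$$\operatorname{tr}\Sigma\ge(1-\delta)d_n-2v. \tag{4.2}$$

*The risk.* Let $\hat f$ be any estimator with finite maximal risk, and let $\hat\theta$ be the vector of its Fourier coefficients with indices in $K$. The event $A$ depends only on $\theta$, and on it $f\in\Theta$. By Bessel's inequality, the maximal risk of $\hat f$ is therefore at least $\mathbf E[\,|\hat\theta-\theta|^2\mid A]$. Lemma 1 and (4.2) yield

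$$\sqrt{r_n}\ \ge\ \sqrt{(1-\delta)d_n}-\sqrt{2v}-2\sqrt{v/\delta}\ \ge\ (1-\delta)\sqrt{d_n}-\frac{4\varepsilon}{\delta}\ =\ \sqrt{d_n}\,\big(1-4S_n^{-1/4}\big).$$

The asymptotic assertion follows from (2.4). □

**Proof of Theorem 2.** We may assume $b_n<\infty$. Then $\sum_{j>m}a_j^{-2}\le2nb_n$, so every $f\in\Theta$ has $\sum|\theta_j|<\infty$. By (4.1) and Proposition 1(i), the sum in (2.5) may be stopped at $m$, and for $k\le m$,

$$Z_k=\theta_k+\tilde\theta_k+\varepsilon x_k^T\xi,\qquad \tilde\theta_k=\sum_{j\in J_k}(x_k^Tx_j)\theta_j.$$

Thus $\hat f_n^M-f=U+V$, where

$$U=\sum_{k\le m}\big(\varepsilon\lambda_kx_k^T\xi-(1-\lambda_k)\theta_k\big)\phi_k,\qquad V=\sum_{k\le m}\lambda_k\tilde\theta_k\phi_k-\sum_{j>m}\theta_j\phi_j.$$

From $0\le1-\lambda_k\le c_na_k$ and (2.2),

$$\mathbf E_f\|U\|^2\le\varepsilon^2\sum_k\lambda_k^2+c_n^2Q=\varepsilon^2\sum_k\lambda_k(\lambda_k+c_na_k)=d_n. \tag{4.3}$$

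The Cauchy–Schwarz inequality and Proposition 1(iii) give $\tilde\theta_k^2\le2b_n\sum_{j\in J_k}a_j^2\theta_j^2$. The sets $J_k$ are disjoint, and $a_j^{-2}\le b_n$ for $j>m$. Hence $\|V\|^2\le2Qb_n+Qb_n$, and Minkowski's inequality proves the risk bound.

Finally, $j>m$ implies $j\ge n$, so $\mathcal F_4$ gives $b_n=o(d_n)$. If $u_n$ denotes the maximum in $\mathcal F_3$, then

$$b_n\le u_n+a_n^{-2}\le u_n+u_{n-1}\qquad(n\ge2).$$

By (2.4), $\mathcal F_3$ also gives $b_n=o(d_n)$. □

**Remark 3.** In the sequence model $Z_k=\theta_k+\varepsilon\xi_k$, $k\ge1$, the same prior has posterior covariance $\operatorname{diag}(\varepsilon^2\mu_k)\le\varepsilon^2I$. Writing $r$ for the minimax risk there, Lemma 1 and the calculation (4.3) give, for any $0<\delta<1$,

$$\sqrt{(1-\delta)d_n}-\frac{2\varepsilon}{\sqrt{\mathbf P(A)}}\ \le\ \sqrt r\ \le\ \sqrt{d_n}.$$

With $\mathbf P(A)\ge\delta$ and (2.4), this is Pinsker's theorem for white noise.

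A standard fourth moment estimate sharpens the remainder. Put $w_k=a_k^2t_k$ and $W=\sum_{k\in K}a_k^2(t_k-\theta_k^2)$. Then

$$\mathbf EW=0,\qquad \mathbf EW^2=2\sum w_k^2>0,\qquad \mathbf EW^4=3(\mathbf EW^2)^2+48\sum w_k^4\le15(\mathbf EW^2)^2.$$

By Hölder's inequality and $\mathbf E|W|=2\,\mathbf EW_+$,

$$(\mathbf EW^2)^3\le4(\mathbf EW_+)^2\,\mathbf EW^4\le60\,\mathbf P(W>0)\,(\mathbf EW^2)^3.$$

Hence $\mathbf P(A)\ge\mathbf P(W>0)\ge1/60$ for every $\delta$. Letting $\delta\to0$, we obtain

$$\sqrt{d_n}-16\,\varepsilon\ \le\ \sqrt r\ \le\ \sqrt{d_n}.$$

The relative gap $1-r/d_n$ is therefore at most $32S_n^{-1/2}$. The corresponding bound of Allard (2025, Theorem 5) has an extra logarithmic factor for Sobolev ellipsoids and does not tend to zero for exponentially growing $a_k$.
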